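\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^2}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\bb}{\bar b}
\newcommand{\M}{\mathsf M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Sharp Conditioning of Periodic Landau--Lifshitz--Gilbert\\
Tangent-Plane Systems at Thermal Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
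The extreme eigenvalues of the tangent-reduced exchange matrix of the
Landau--Lifshitz--Gilbert equation are determined for a magnetization drawn
from the Gibbs law. The setting is a cubic Fourier grid with \(n=N^d\) nodes,
\(d\in\{2,3\}\), at inverse lattice temperature \(0\le b=o(N^2)\); limits are
in probability as \(N\to\infty\). Three results are obtained.
(1) In lattice units, the smallest eigenvalue is asymptotic to
\(\bb^{-1}\chi(\bb^{-d/2}\log n)\), where \(\bb=\max\{b,1\}\) and \(\chi\) is
the value of an explicit variational problem.
(2) At every fixed positive temperature this is
\(\Lambda_d(\log\log n/(d\log n))^{2/d}\), with \(\Lambda_d\) the Faber--Krahn
constant, independently of the temperature and the material. For
\(b\gg(\log n)^{2/d}\) it is \(1/b\).
(3) At fixed time step and fixed positive temperature, unrestarted GMRES on
the tangent space, with no preconditioner, reaches a tolerance \(\varepsilon\)
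in \(O((\log n/\log\log n)^{1/d}\log(5/\varepsilon))\) iterations for every
right-hand side, even at zero damping. In the same regime, with fixed positive
damping, the Householder FFT preconditioner raises the spectral condition
number of the symmetric part from polylogarithmic to at least \(N^{2-o(1)}\).
\end{abstract}

\section{Introduction}\label{sec1}
A tangent-plane step for the Landau--Lifshitz--Gilbert (LLG) equation computes
a velocity orthogonal to the current magnetization \cite{Alouges}. When
exchange is implicit, the resulting linear system is regarded as stiff as soon
as the time step \(k\) is large compared with the squared mesh size \(h^2\).
Preconditioners for the step are designed around this stiffness.

Kraus et al.\ \cite{Kraus} analyze preconditioners in a Householder basis of
the tangent space. Their estimate for the practical preconditioner
\cite[Theorem~7]{Kraus} deteriorates with \(k/h^2\) in general, and its
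mesh-independent form requires a Lipschitz bound on the magnetization. Qi, Ye,
and Guan \cite{QYG} combine the FFT with the Hermitian/skew-Hermitian splitting
(HSS) of \cite{BGN} on periodic grids; see \cite{MiaoXie} for HSS applied to
semi-implicit schemes. In \cite{QYG}, the spectrum of the tangent-reduced
symmetric part \(H_T\) is enclosed in the Fourier interval
\([\alpha,\alpha+O(k/h^2)]\), where \(\alpha\) is the damping constant. The
enclosure is attained by a constant magnetization, and the true endpoints are
otherwise left undetermined. Their experiments also show that FFT--HSS slows
down under fixed-step refinement when the right-hand side is white noise and
the magnetization is smooth.

The physical source of white-noise forcing is temperature \cite{Brown}, and
temperature makes the magnetization random as well. This suggests a question
about the matrix rather than the right-hand side: where are the endpoints of
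\(H_T\) when the magnetization is in thermal equilibrium? Such a field is rough
on the grid scale, so Lipschitz-based estimates give no improvement over the
worst case.

We find that roughness removes almost all of the stiffness. A slowly varying
field cannot be tangent to a rough magnetization, except in rare regions where
the spins lie unusually close to one great circle. The best such region
determines the smallest eigenvalue. Theorem~\ref{thm:main} gives its
asymptotics, with the exact constant, by one formula for all inverse lattice
temperatures \(0\le b=o(N^2)\) on a grid of \(n=N^d\) nodes, \(d\in\{2,3\}\).
At fixed time step and fixed positive temperature, it yields
\[
 \kappa(H_T)\sim\frac{d\pi^2}{\Lambda_d}
 \Bigl(\frac{d\log n}{\log\log n}\Bigr)^{2/d}
 \quad\text{in probability},
\]
whereas the Fourier enclosure gives \(O(N^2/\alpha)\). Unpreconditioned GMRES
on the tangent space inherits this gain. The Householder preconditioner
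destroys the good conditioning, and the stationary FFT--HSS iteration does not
benefit from it.

The rare-region mechanism is Lifshitz's, and it is well understood for scalar
Schr\"odinger operators with independent or Poissonian potentials
\cite{Sznitman}. The closest results are those of Biskup and K\"onig
\cite{BK}, which contain variational formulas and logarithmic corrections of
the present type, and of Merkl and W\"uthrich \cite{MW}, who treat a weak
potential at the critical logarithmic scaling. We follow their strategy of
localizing to small cubes and finding the best one. Here, however, no potential
is given. The randomness sits in a vector constraint, the spins are dependent,
and the Fourier Laplacian has long-range couplings of both signs. The main work
is to extract a scalar potential from the constraint and to find its exact
large-deviation cost. We also use a convexity comparison with Gaussians in the
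spirit of \cite{BL} and the averaged projection of Hardt, Kinderlehrer, and Lin
\cite{HKL}. Local regularity of low-temperature spin-\(O(N)\) states is studied
in \cite{GM}; the estimates needed for the Fourier model are proved below.
Nearly linear-time sparse solvers for connection Laplacians are known
\cite{Kyng}. Our subject is the spectrum itself, and we make no claim of
optimal complexity.

Section~\ref{sec2} sets up the linear system, the Gibbs law, and the
variational problem. Section~\ref{sec3} proves the eigenvalue asymptotics.
Section~\ref{sec4} draws the consequences for solvers, and Section~\ref{sec5}
concludes.

\section{Preliminaries}\label{sec2}
We first write the system of \cite{QYG} in lattice units. We then define the
equilibrium law, the limiting eigenvalue, and a decomposition of the Fourier
Laplacian into cells.

\subsection{Tangent-plane system}
Let \(d\in\{2,3\}\), \(h=2\pi/N\), and \(n=N^d\). Nodes are indexed by
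\(x\in(\mathbb Z/N\mathbb Z)^d\), and inner products and norms of grid
functions are Euclidean. The operator \(L=-h^2\Delta_N\) acts componentwise
with symbol \(|\xi|^2\), \(\xi\in h\mathbb Z^d\cap(-\pi,\pi]^d\). For a
magnetization with spins \(m_x\in\Sph\), the Euler step has the matrix
\[
 \mathcal A=\begin{bmatrix}H+S&B^T\\-B&0\end{bmatrix},\qquad
 H=\alpha I+sL,\qquad s=\frac{k(1+\alpha^2)C_{\rm ex}}{h^2},
\]
where \((Sv)_x=m_x\times v_x\), \((Bv)_x=m_x\cdot v_x\), and \(C_{\rm ex}>0\)
is the exchange coefficient. A field is \emph{tangent} if \(Bv=0\). Let the
columns of \(Z\) be a nodewise orthonormal basis of \(\ker B\), and set
\[
 L_T=Z^TLZ,\qquad H_T=\alpha I+sL_T,\qquad A_T=H_T+Z^TSZ .
\]
Eliminating the multiplier leaves a system with matrix \(A_T\). The quantity to
be determined is
\[
 \nu=\lambda_{\min}(L_T)=\min\{\ip{v}{Lv}:\ v\text{ tangent},\ \|v\|=1\}.
\]

\subsection{Equilibrium magnetizations}
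Up to an additive constant, the discrete free energy is \(C_{\rm ex}h^{d-2}F\),
with
\[
 F(m)=\tfrac12\ip{m}{Lm}+h^2U(m),\qquad
 U(m)=\tfrac12\ip{m}{Wm}-\sum_x f\cdot m_x .
\]
We assume that \(W\) is symmetric and translation invariant, that
\(f\in\R^3\), and that \(\|W\|+|f|\) is bounded independently of \(N\). This
covers periodic demagnetization, uniaxial anisotropy, and a uniform applied
field. The gradient \(U'\) satisfies
\begin{equation}\label{eq:low}
 \|U'(m)\|^2\le Cn,\qquad h^2\|U'(m)\|_\infty\le CN^{-1/2}
 \qquad\text{if }\max_x|m_x|\le1 .
\end{equation}
Let \(\sigma\) be normalized area on \(\Sph\) or on a product of spheres. The
Gibbs law at temperature \(\Theta\) is
\begin{equation}\label{eq:gibbs}
 \mathrm d\PP\propto e^{-bF(m)}\,\mathrm d\sigma(m),\qquad
 b=C_{\rm ex}h^{d-2}/\Theta .
\end{equation}
It is translation invariant. Throughout, \(b=b_N\) is any sequence with
\begin{equation}\label{eq:range}
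 0\le b=o(N^2),\qquad\text{and}\qquad \bb=\max\{b,1\}.
\end{equation}
Refinement at a fixed positive temperature gives bounded \(b\). We write
w.h.p.\ for ``with probability tending to one as \(N\to\infty\)'', and \(m_Q\)
for the spins in a set \(Q\). Constants \(c,C>0\) are independent of \(N\).

\subsection{The variational problem}
The function \(J(a)=\frac12(a-1-\log a)\) is convex and decreasing on
\([0,1]\), with \(J(0)=\infty\) and \(J(1)=0\). For \(\rho\ge0\), define
\begin{equation}\label{eq:chi}
 \chi(\rho)=\inf\Bigl\{\int_{\R^d}|\nabla\phi|^2+V\phi^2:\
 \phi\in H^1,\ \|\phi\|_2=1,\ 0\le V\le1,\ \int_{\R^d}J(V)\le\rho\Bigr\}.
\end{equation}
Let \(\Lambda_d\) be the first Dirichlet eigenvalue of the ball of unit volume.
Thus \(\Lambda_2=\pi j_{0,1}^2\), with \(j_{0,1}\) the first zero of the Bessel
function of order zero, and \(\Lambda_3=\pi^2(4\pi/3)^{2/3}\). The Faber--Krahn
inequality states that
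\(\|\nabla\psi\|_2^2\ge\Lambda_d|\{\psi\ne0\}|^{-2/d}\|\psi\|_2^2\) for
\(\psi\in H^1(\R^d)\).

\begin{lemma}[Properties of \(\chi\)]\label{lem:chi}
The function \(\chi\) is continuous, positive, and nonincreasing on
\([0,\infty)\). Moreover \(\chi(0)=1\), and
\(\chi(\rho)\sim\Lambda_d(\log\rho/(d\rho))^{2/d}\) as \(\rho\to\infty\).
\end{lemma}

\begin{proof}
Monotonicity and \(\chi(0)=1\) are clear. Replacing \(V\) by \((1-t)V+t\) gives
\(\chi((1-t)\rho)\le\chi(\rho)+t\), hence continuity on \((0,\infty)\). Since
\(J(a)\ge(1-a)^2/4\), an admissible pair with \(\|\nabla\phi\|_2\le1\) has
\(\int(1-V)\phi^2\le2\sqrt\rho\,\|\phi\|_4^2\le C\sqrt\rho\). This gives
continuity at zero.

Take \(V=a=\rho^{-2/d}\) on a ball of volume \(\rho/J(a)\) and \(V=1\) outside.
The ground state of the ball gives
\(\chi(\rho)\le a+\Lambda_d(J(a)/\rho)^{2/d}\), which is the asymptotic upper
bound. Conversely, let an admissible pair have value at most
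\(q=2\Lambda_d(\log\rho/(d\rho))^{2/d}\), and fix \(0<\epsilon<1/2\). The set
\(\{V\le q/\epsilon^2\}\) has measure at most
\(w=\rho/J(q/\epsilon^2)\sim d\rho/\log\rho\), and the integral of \(\phi^2\)
over its complement is at most \(\epsilon^2\). Therefore
\(\psi=(|\phi|-\sqrt{\epsilon/w})_+\) satisfies
\(|\{\psi\ne0\}|\le(1+\epsilon)w\) and \(\||\phi|-\psi\|_2^2\le2\epsilon\).
Faber--Krahn gives
\(\|\nabla\phi\|_2^2\ge\Lambda_d((1+\epsilon)w)^{-2/d}(1-\sqrt{2\epsilon})^2\).
Let \(\rho\to\infty\) and then \(\epsilon\to0\). Positivity follows from
monotonicity.
\end{proof}

The limiting eigenvalue and its length scale will be
\begin{equation}\label{eq:EN}
 \rho_N=\bb^{-d/2}\log n,\qquad E_N=\chi(\rho_N)/\bb,\qquad R=E_N^{-1/2}.
\end{equation}
Lemma~\ref{lem:chi} implies
\begin{equation}\label{eq:scales}
 R^2\ge\bb,\qquad R^d\ge\frac{c\log n}{\log\log n},\qquad
 R^d\Bigl(1+\log\frac1{\chi(\rho_N)}\Bigr)\le C(\bb^{d/2}+\log n).
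\end{equation}
In particular \(R\to\infty\) and \(R=o(N)\).

\subsection{Cell decomposition of the Fourier Laplacian}
On the grid, \(\nabla\) denotes the forward difference, with values on edges.
We have \(L=\nabla^TG^2\nabla\), where \(G\) acts on edges of direction \(j\)
with symbol \(\xi_j/(2\sin(\xi_j/2))\in[1,\pi/2]\). The square of this symbol
is continuous and piecewise smooth on the circle. Hence the kernel
\(\gamma(r)\) of \(G^2\), which is supported on the \(j\)th axis, is
\(O((1+|r|)^{-2})\) uniformly in \(N\), and \(\sum_r\gamma(r)=1\). It follows
that
\begin{equation}\label{eq:kernel}
 \|\nabla v\|^2\le\ip{v}{Lv}\le\tfrac{\pi^2}4\|\nabla v\|^2,\qquad
 \sum_{y:\,|x-y|\ge r}|L_{xy}|\le C/r .
\end{equation}

For an integer \(2\le\ell\le N/4\), define the cells
\(\square_z=z+\{0,\dots,\ell-1\}^d\). Let \(\nabla_z\) be \(\nabla\) on the
edges with both ends in \(\square_z\) and zero elsewhere, and put
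\(\Gamma_z=G\nabla_z\). Two collinear edges at distance \(r\) lie together in
\(\ell^{d-1}(\ell-1-|r|)_+\) cells. Consequently
\begin{equation}\label{eq:cells}
 \ell^{-d}\sum_z\|\Gamma_zv\|^2=\ip{v}{Lv}-\ip{\nabla v}{D_\ell\nabla v},
 \qquad \|D_\ell\|\le C\ell^{-1}\log\ell,
\end{equation}
where \(D_\ell\) is the symmetric convolution with kernel
\(\gamma(r)\min\{1,(|r|+1)/\ell\}\). By the same count, an edge field \(w\)
equal to \(c_j\) on the \(j\)-edges of one cell and zero elsewhere satisfies
\begin{equation}\label{eq:constant}
 \ell^{-d}\|Gw\|^2=\bigl(1+O(\ell^{-1}\log\ell)\bigr)\textstyle\sum_j|c_j|^2 .
\end{equation}

\section{Spectral analysis}\label{sec3}
We first describe the equilibrium fluctuations, and then bound \(\nu\) from
below and from above. Convergence in probability can be checked along
subsequences. We therefore assume that \(b\), \(\rho_N\), and
\(\log\bb/\log\log n\) converge in \([0,\infty]\). The sequence is called
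\emph{warm} if the last limit is zero. Otherwise it is \emph{cold}, and then
\(b\ge(\log n)^c\) for large \(N\).

\subsection{Equilibrium fluctuations}\label{sec3.1}
The first lemma is the classical spin-wave equipartition law, proved here for
the Fourier Laplacian. We identify a Fourier multiplier with its symbol and
write \(\av\) for the mean over the frequency torus.

\begin{lemma}[Equipartition]\label{lem:equi}
If \(b\to\infty\), then
\(\frac bn\EE\ip{m}{L\psi m}\to2\av\psi\) for every real, even, continuous
periodic symbol \(\psi\).
\end{lemma}

\begin{proof}
Let \(a(\xi)=w(\xi)\sum_j4\sin^2(\xi_j/2)\), with \(w\) positive, even, and
continuous, and put \(\mathcal Z(a)=\int e^{-b\ip{m}{am}/2}\mathrm d\sigma\).
We claim that
\begin{equation}\label{eq:free}
 n^{-1}\log\mathcal Z(a)+\log(2b)\longrightarrow-\av\log a .
\end{equation}
Since \(\mathcal Z\) is monotone in \(a\), we may assume that \(w\) is a
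trigonometric polynomial. The kernel of \(a\) then has finite range, and
\[
 \ip{u}{au}=-\tfrac12\sum_{x,y}a_{xy}|u_x-u_y|^2,\qquad
 \sum_{x,y}|a_{xy}||u_x-u_y|^2\le C\ip{u}{au}.
\]
For small \(\delta>0\), let \(\Xi\) be the integral of
\(e^{-b\ip{u}{(a+\delta)u}/2}\) over scalar fields with
\(\|u\|_\infty\le\delta\). \v Sid\'ak's inequality \cite{Sidak} states that a
centered Gaussian vector satisfies
\(\Pr(\|u\|_\infty\le\delta)\ge\prod_x\Pr(|u_x|\le\delta)\). Here the variances
are at most \(1/(b\delta)\), so
\[
 n^{-1}\log\Xi=\tfrac12\log(2\pi/b)-\tfrac12\av\log(a+\delta)+o(1).
\]
For \(m=(u^1,u^2,\sqrt{1-|u|^2})\) with \(\|u^i\|_\infty\le\delta\), we have
\(\ip{m}{am}\le\sum_i\ip{u^i}{(a+\delta)u^i}\). Hence
\(\mathcal Z(a)\ge(4\pi)^{-n}\Xi^2\), which gives the lower bound in
\eqref{eq:free}.

For the upper bound put \(p_x=(1+u_x)m_x\), with \(\|u\|_\infty\le\delta\). The
identity
\[
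 |p_x-p_y|^2=(u_x-u_y)^2+(1+u_x)(1+u_y)|m_x-m_y|^2
\]
gives \(\ip{p}{ap}\le\ip{u}{au}+(1+C\delta)\ip{m}{am}\). In polar coordinates,
\[
 \bigl(4\pi(1-\delta)^2e^{-2\delta}\bigr)^n\,\Xi\,\mathcal Z((1+C\delta)a)
 \le\int_{\R^{3n}}e^{-\frac b2\ip{p}{ap}-\frac\delta2\|p\|^2}\mathrm dp
 =\frac{(2\pi/b)^{3n/2}}{\det(a+\delta/b)^{3/2}} .
\]
Because \(\log b=o(n)\), we have
\(n^{-1}\log\det(a+\delta/b)\ge\av\log a-o(1)\). Apply this to
\(a/(1+C\delta)\) and let \(\delta\to0\) to obtain \eqref{eq:free}.

Finally \(bh^2|U|=o(n)\) uniformly. Thus, for small \(|t|\),
\(n^{-1}\log\EE e^{-tb\ip{m}{L\psi m}/2}\to-\av\log(1+t\psi)\). These functions
are convex in \(t\), so their derivatives at zero converge.
\end{proof}

Taking \(\psi=1\), or using \(|m_x|=1\) when \(b\) is bounded, we obtain in all
cases
\begin{equation}\label{eq:energy}
 \EE\|\nabla m\|^2\le Cn/\bb .
\end{equation}

In the rest of this subsection the sequence is cold, and
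\(\ell=\lfloor\log b\rfloor\), \(\delta=\ell^{-3}\). Call \(\square_z\)
\emph{aligned} if \(|m_x-m_z|\le\delta\) for all \(x\in\square_z\). Define a
positive semidefinite \(3\times3\) matrix \(\M_z\) by
\[
 e^T\M_ze=b\ell^{-d}\|\Gamma_z(e\cdot m)\|^2 ,\qquad e\in\R^3 .
\]
The effective potential is
\begin{equation}\label{eq:V}
 V_z=\min\Bigl\{1,\min_{|e|=1,\ e\perp m_z}e^T\M_ze\Bigr\}
 \ \text{ if \(\square_z\) is aligned},\qquad V_z=1\ \text{ otherwise}.
\end{equation}
It depends only on the spins in \(\square_z\). The next lemma is the source of
the cost \(J\).

\begin{lemma}[Cost of suppressing a fluctuation]\label{lem:tail}
For a cold sequence there are \(\epsilon_N\to0\) such that, for all \(0<a<1\)
and all exterior spins,
\[
 \PP(V_z\le a\mid m_{\square_z^c})
 \le\exp\bigl(-\ell^d[(1-\epsilon_N)J(a)-\epsilon_N]\bigr).
\]
\end{lemma}

\begin{proof}
Let \(\square^\circ\) consist of the nodes of \(\square_z\) at distance at
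least \(\sqrt\ell\) from its complement. Condition on the spins outside
\(\square^\circ\), which include \(m_z\), and fix a unit vector \(e\perp m_z\).
For \(x\in\square^\circ\) write \(m_x=u_xe+\sqrt{1-u_x^2}\,\omega_x\), with
\(\omega_x\perp e\) a unit vector. Under \(\sigma\), the variables \(u_x\) and
\(\omega_x\) are independent and uniform. After conditioning on \(\omega\) as
well, \(u\) has Lebesgue density proportional to \(e^{-bF}\).

We may assume that some value of \(u\) makes the cell aligned. Alignment forces
\(\|u\|_\infty\le\delta\). On the larger set \(\|u\|_\infty\le2\delta\), all
spins of the cell remain within \(C\delta\) of \(m_z\). Since
\((Lm)_x=\sum_yL_{xy}(m_y-m_x)\), \eqref{eq:low} and \eqref{eq:kernel} give
\(|\partial F/\partial m_x|\le C\ell^{-1/2}\) there, for
\(x\in\square^\circ\). Also \(\partial m_x/\partial u_x=e+O(\delta)\) and
\(|\partial^2m_x/\partial u_x^2|\le C\). The chain rule yields
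\[
 \operatorname{Hess}_uF\preceq L^\circ+\tau I
 \quad\text{for }\|u\|_\infty\le2\delta,\qquad \tau=C\ell^{-1/2},
\]
where \(L^\circ\succ0\) is the principal submatrix of the scalar operator \(L\)
on \(\square^\circ\).

Every edge meeting \(\square^\circ\) lies in the cell. Hence
\(\|\Gamma_z(e\cdot m)\|^2\) is a nonnegative quadratic polynomial in \(u\)
with quadratic part \(\ip{u}{L^\circ u}\). If \(u^*\) is its minimizer, then
\begin{equation}\label{eq:quadratic}
 \ell^de^T\M_ze\ge b\ip{u-u^*}{L^\circ(u-u^*)} .
\end{equation}
For \(t\ge0\) put \(P_t=b((1+t)L^\circ+\tau I)\). The function
\[
 \Psi(u)=\exp\bigl(-bF+\tfrac12\ip{u-u^*}{P_0(u-u^*)}\bigr)
\]
is convex on \(\|u\|_\infty\le2\delta\). Take independent Gaussian vectors
\(X\sim\mathcal N(u^*,P_t^{-1})\) and
\(Y\sim\mathcal N(0,P_0^{-1}-P_t^{-1})\), so that
\(X+Y\sim\mathcal N(u^*,P_0^{-1})\). Since
\(\EE\|Y\|^2\le\ell^d/(b\tau)=o(\delta^2)\), the event
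\(\|Y\|_\infty\le\delta\) has probability at least \(1/2\). Convexity of
\(\Psi\) and symmetry of \(Y\) give
\[
 \EE[\Psi(X);\|X\|_\infty\le\delta]
 \le2\,\EE[\Psi(X+Y);\|X+Y\|_\infty\le2\delta].
\]
Write out both Gaussian densities and use \eqref{eq:quadratic}. Under the
conditional Gibbs law, this yields
\[
 \EE\bigl[e^{-t\ell^de^T\M_ze/2};\text{ aligned}\bigr]
 \le2\Bigl(\frac{\det P_0}{\det P_t}\Bigr)^{1/2}
 =2\prod_j(1+t\theta_j)^{-1/2}\le2(1+t)^{-\frac12\sum_j\theta_j},
\]
where \(\theta_j=\mu_j/(\mu_j+\tau)\) and \(\mu_j\) are the eigenvalues of
\(L^\circ\). By \eqref{eq:kernel}, \(L^\circ\) dominates the Dirichlet
difference Laplacian on \(\square^\circ\). Only \(O(\tau^{d/4}\ell^d)\) of the
\(\mu_j\) are therefore below \(\sqrt\tau\), and
\(\sum_j\theta_j=(1-o(1))\ell^d\).

Since \(\|\M_z\|\le Cb\), the unit circle orthogonal to \(m_z\) has a net of
\(C\ell\sqrt{b/a}\) points such that \(V_z\le a\) implies
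\(e^T\M_ze\le(1+3/\ell)a\) at one of them. The event \(V_z\le a\) also implies
alignment. Markov's inequality with \(t=1/a-1\) bounds its probability by
\[
 C\ell\sqrt{b/a}\,
 \exp\Bigl(\tfrac12\ell^d\bigl[(1+3/\ell)(1-a)+(1-o(1))\log a\bigr]\Bigr).
\]
The logarithm of the prefactor is \(O(\ell)+\frac12\log(1/a)\). As \(d\ge2\),
this is \(o(\ell^d)(1+J(a))\), uniformly in \(a\).
\end{proof}

\begin{lemma}[Almost all cells are aligned]\label{lem:aligned}
For a cold sequence and fixed \(M\ge1\), w.h.p.\ every cube of side
\(\lceil MR\rceil\) contains at most \(b^{-1/9}R^d\) nodes \(z\) for which
\(\square_z\) is not aligned.
\end{lemma}

\begin{proof}
Let \(Q\) be a cube of twice the side that contains all the cells in question,
and put \(\mathcal E=\ip{1_Qm}{L1_Qm}\). With \(m_{Q^c}\) fixed, \eqref{eq:low}
and \eqref{eq:kernel} show that \(F-\mathcal E/2\) is constant up to an error
\(C|Q|(R^{-1}\log R+N^{-1/2})\le Cb^{-1/4}|Q|\). The configurations whose spins
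in \(Q\) lie within \(b^{-1/2}\) of a fixed vector have measure
\((4b)^{-|Q|}\) and satisfy \(\mathcal E\le Cb^{-1/2}|Q|\). Comparison with
them gives, for large \(N\),
\[
 \PP(\mathcal E\ge b^{-1/8}|Q|)\le\exp(-\tfrac14b^{7/8}|Q|)=o(1/n),
\]
by \eqref{eq:scales} and \(b\ge(\log n)^c\). A cell that is not aligned has
\(\|\nabla_zm\|^2\ge\delta^2/(d\ell)\), and each edge lies in at most
\(\ell^d\) cells. There are thus at most \(d\ell^{d+7}\mathcal E\) such cells
in \(Q\). A union bound over the \(n\) cubes finishes the proof.
\end{proof}

\begin{lemma}[Local equipartition]\label{lem:local}
For a cold sequence and fixed \(M\), a given cell is aligned w.h.p., and
\[
 \EE\|\M_z-(I-m_zm_z^T)\|\to0,\qquad
 \max_{|x-y|\le M\sqrt b}\EE|m_x-m_y|^2\to0 .
\]
\end{lemma}

\begin{proof}
Alignment follows from Lemma~\ref{lem:aligned} and translation invariance. By
Lemma~\ref{lem:tail}, the compression of \(\M_z\) to \(m_z^\perp\) is then at
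least \((1-o(1))I\) w.h.p. On the other hand, \eqref{eq:cells} and
Lemma~\ref{lem:equi} give \(\EE\tr\M_z\to2\). Hence \(\tr\M_z\to2\) in \(L^1\).
The compression therefore tends to the identity and \(m_z^T\M_zm_z\) tends to
zero, in probability. The mixed entries tend to zero by semidefiniteness, and
domination by the trace gives convergence in \(L^1\).

For the last assertion, take \(\psi\ge0\) with \(\psi=1\) on
\(|\xi|\le\epsilon\) and \(\av\psi\le C\epsilon^d\). Then
\(|1-e^{\mathrm i\xi\cdot(x-y)}|^2\le(M^2b\,\psi+4\epsilon^{-2})|\xi|^2\).
Translation invariance, Parseval's identity, and Lemma~\ref{lem:equi} give
\(\EE|m_x-m_y|^2\le CM^2\epsilon^d+o(1)\).
\end{proof}

\subsection{Lower bound for the smallest eigenvalue}
We compare \(L_T\) with a scalar Schr\"odinger operator whose potential has
small cost on every cube.

\begin{lemma}[Scalar bound]\label{lem:scalar}
Let \(\beta=\beta_N\to\infty\), \(\beta=o(N^2)\), and
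\(E=\chi(\beta^{-d/2}\log n)/\beta\). For every \(\eta>0\) there are \(M\ge1\)
and \(\epsilon>0\) with the following property for large \(N\). If a grid
function \(0\le V\le1\) satisfies
\begin{equation}\label{eq:budget}
 \sum_{x\in Q}J(V_x)\le\log n+\epsilon(\beta^{d/2}+\log n)
\end{equation}
on every cube \(Q\) of side \(\lceil ME^{-1/2}\rceil\), then
\(\nabla^T\nabla+V/\beta\succeq(1-\eta)EI\).
\end{lemma}

\begin{proof}
Suppose that the lowest eigenvalue is \(q\le E\), with eigenvector \(w\). Let
\(\zeta_y\) be the grid translates of a smooth bump of width \(ME^{-1/2}/2\),
normalized so that \(\sum_y\zeta_y^2=1\). Expanding on each edge gives
\(\sum_y\|\nabla(\zeta_yw)\|^2\le\|\nabla w\|^2+CEM^{-2}\|w\|^2\). Some
\(\zeta_yw\), normalized to a unit vector \(u\), therefore has Rayleigh
quotient at most \(q+CEM^{-2}\). It is supported inside one cube \(Q\).

Regard \(u\) as a function on \(\mathbb Z^d\), with multilinear interpolant
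\(\tilde u\) and piecewise constant extension \(\bar u\). Then
\(\|\nabla\tilde u\|_2\le\|\nabla u\|\) and
\(\|\tilde u-\bar u\|_2\le C\|\nabla u\|\le C\sqrt E\). Extend \(V\) as a
piecewise constant function on \(Q\) and by one outside. Since
\(\beta\to\infty\), the Rayleigh quotient of \(\tilde u\) for
\(-\Delta+V/\beta\) is at most \(q+CEM^{-2}+o(E)\). Rescaling space by
\(\sqrt\beta\) and using \eqref{eq:budget} shows that it is at least
\(\chi(\rho+\epsilon(1+\rho))/\beta\), where \(\rho=\beta^{-d/2}\log n\). By
Lemma~\ref{lem:chi}, \(\chi(\rho+\epsilon(1+\rho))/\chi(\rho)\to1\) as
\(\epsilon\to0\), uniformly in \(\rho\ge0\).
\end{proof}

\begin{lemma}[From cells to cubes]\label{lem:cubes}
Let \(Y_z\ge0\) depend only on \(m_{\square_z}\), and suppose that
\(\EE[e^{\ell^dY_z}\mid m_{\square_z^c}]\le e^{g\ell^d}\) for all \(z\), with
\(g=g_N\) deterministic. Then w.h.p.\ all cubes \(Q\) of a given side in
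\([\ell,N/4]\) satisfy
\[
 \sum_{z\in Q}Y_z\le\log n+\sqrt{\log n}+2^dg|Q| .
\]
\end{lemma}

\begin{proof}
Split \(Q\) into its \(\ell^d\) residue classes modulo \(\ell\). Each class
indexes at most \(2^d|Q|/\ell^d\) disjoint cells. Successive conditioning
bounds the expectation of \(\exp(\ell^d\sum Y_z)\) over one class by
\(\exp(2^dg|Q|)\). Jensen's inequality over the classes gives the same bound
for \(\EE\exp\sum_{z\in Q}Y_z\). Apply Markov's inequality and a union bound.
\end{proof}

\begin{proposition}[Lower bound]\label{prop:lower}
For every \(0<\eta<1\), w.h.p.\ \(\nu\ge(1-3\eta)E_N\).
\end{proposition}

\begin{proof}
\emph{Warm sequences.} Fix a large integer \(\ell\), put
\(\beta=\log\log n\), and use the potential
\[
 V_z=\min_{|e|=1}\ \max_{x\in\square_z}(e\cdot m_x)^2 .
\]
A tangent field has \(|v_z\cdot m_x|\le|v_z-v_x|\). Hence
\(\sum_zV_z|v_z|^2\le C_\ell\|\nabla v\|^2\), and
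\[
 \|\nabla|v|\|^2+\beta^{-1}\sum_zV_z|v_z|^2\le(1+o(1))\ip{v}{Lv}.
\]
The function \(bF\) is \(C\bb\)-Lipschitz in each spin, so the conditional
density of one spin given the others is at most \(C\bb^2\). The conditional
density of a cell is then at most \((C\bb^2)^{\ell^d}\). A \(\sqrt a\)-net of
\(\Sph\) has \(C/a\) points, and a band \(|e\cdot p|\le2\sqrt a\) has measure
at most \(2\sqrt a\). Therefore
\[
 \PP(V_z\le a\mid m_{\square_z^c})\le(C\bb^2)^{\ell^d}a^{\ell^d/2-1}.
\]
Since \(e^{J(a)}\le a^{-1/2}\), Lemma~\ref{lem:cubes} applies to
\(Y_z=(1-4\ell^{-d})J(V_z)\), with \(g=\log(C\bb^2)=o(\log\log n)\). By
Lemma~\ref{lem:chi}, both \(E_N\) and the number \(E\) of
Lemma~\ref{lem:scalar} are asymptotic to
\(\Lambda_d(\log\log n/(d\log n))^{2/d}\). Thus \(g|Q|=o(\log n)\), and
\eqref{eq:budget} holds w.h.p.\ if \(\ell\) is large enough. Apply
Lemma~\ref{lem:scalar} to \(|v|\).

\emph{Cold sequences.} Use \(\ell\), \(\delta\), and \(V\) from
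Section~\ref{sec3.1}, and let \(v\) be tangent. On an edge \((x,y)\) of an
aligned cell,
\[
 m_z\cdot(v_y-v_x)+v_z\cdot(m_y-m_x)
 =(m_z-m_y)\cdot(v_y-v_x)+(v_z-v_x)\cdot(m_y-m_x).
\]
Since \(|v_z-v_x|\le\sqrt{d\ell}\,\|\nabla_zv\|\), the right-hand side has norm
at most \(C\delta\ell^{(d+1)/2}\|\nabla_zv\|\le C\ell^{-1}\|\nabla_zv\|\) over
the cell. Next put \(\Pi=I-m_zm_z^T\). The identity
\(|v_y|-|v_x|=(v_y-v_x)\cdot(v_x+v_y)/(|v_x|+|v_y|)\) and the bound
\(|m_z\cdot v_x|\le\delta|v_x|\) give
\[
 \bigl||v_y|-|v_x|\bigr|\le|\Pi(v_y-v_x)|+\delta|v_y-v_x| .
\]
Now \(\|\Gamma_zv\|^2=\|\Gamma_z\Pi v\|^2+\|\Gamma_z(m_z\cdot v)\|^2\) and
\(G\succeq I\). The two estimates imply
\[
 \|\nabla_z|v|\|^2+\|\Gamma_z(v_z\cdot m)\|^2\le(1+C/\ell)\|\Gamma_zv\|^2 .
\]
On the other cells we use \(\|\nabla_z|v|\|\le\|\Gamma_zv\|\). Summing with
\eqref{eq:cells} gives
\begin{equation}\label{eq:reduction}
 \|\nabla|v|\|^2+b^{-1}\sum_{z:\ \square_z\text{ aligned}}V_z|v_z|^2
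 \le(1+o(1))\ip{v}{Lv}.
\end{equation}

Take \(M\) and \(\epsilon\) from Lemma~\ref{lem:scalar} with \(\beta=b\). For
fixed \(0<\epsilon'<1\), integrating the tail in Lemma~\ref{lem:tail} shows
that Lemma~\ref{lem:cubes} applies to \(Y_z=(1-\epsilon')J(V_z)\) with
\(g=o(1)\). Let \(V'_z=V_z\) on aligned cells and \(V'_z=\eta\chi(\rho_N)\) on
the others. By Lemma~\ref{lem:aligned} and \eqref{eq:scales}, this change adds
only \(o(b^{d/2}+\log n)\) to the cost of any cube, w.h.p. Hence \(V'\)
satisfies \eqref{eq:budget} w.h.p.\ if \(\epsilon'\) is small. Summing \(V'\)
over all nodes in \eqref{eq:reduction} adds at most \(\eta E_N\|v\|^2\) to the
left-hand side. Lemma~\ref{lem:scalar} gives
\((1+o(1))\nu\ge(1-2\eta)E_N\).
\end{proof}

\subsection{Upper bound for the smallest eigenvalue}
Let \(X_Q(E)\) be the event that some nonzero tangent field supported in \(Q\)
has \(\ip{v}{Lv}\le E\|v\|^2\). It depends only on \(m_Q\). The following
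conditional Borel--Cantelli argument replaces independence of distant cubes.

\begin{lemma}[One favorable cube suffices]\label{lem:rare}
Let \(Q\) be a cube with \(|Q|\le C\log n\), and let \(E\) depend on \(N\).
Suppose that, for some \(c>0\), w.h.p.\
\(\PP(X_Q(E)\mid m_{Q^c})\ge n^{-1+c}\). Then \(\nu\le E\) w.h.p.
\end{lemma}

\begin{proof}
Take disjoint translates \(Q_1,\dots,Q_K\) of \(Q\), with
\(K\ge n/(C\log n)\). Let \(\mathcal F_j\) be generated by the spins in
\(Q_1\cup\dots\cup Q_j\), and let \(\mathcal E_j\) be the event that the
hypothesis holds for \(Q_j\). Then
\[
 p_j:=\PP(X_{Q_j}(E)\mid\mathcal F_{j-1})
 \ge n^{-1+c}\,\PP(\mathcal E_j\mid\mathcal F_{j-1}).
\]
By Markov's inequality, w.h.p.\ \(\sum_jp_j\ge t_N:=Kn^{-1+c}/2\), and
\(t_N\to\infty\). The products \(\prod_{j\le i}e^{p_j}1_{X_{Q_j}(E)^c}\) form a
supermartingale. The probability that \(\sum_jp_j\ge t_N\) while no
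\(X_{Q_j}(E)\) occurs is therefore at most \(e^{-t_N}\).
\end{proof}

\begin{proposition}[Upper bound]\label{prop:upper}
For every \(\eta>0\), w.h.p.\ \(\nu\le(1+\eta)E_N\).
\end{proposition}

\begin{proof}
Write \(X_Q=X_Q((1+\eta)E_N)\). A subscript \(Q\) on a norm restricts it to the
nodes of \(Q\), or to the edges meeting \(Q\).

\emph{Case 1: \(\rho_N\to\infty\).} We flatten the spins on a ball. Here
\(R^d\sim\Lambda_d^{-d/2}d\log n/\log\rho_N\). Choose \(\phi\in C_c^\infty\)
with \(\|\nabla\phi\|_2^2<(1+\eta)\|\phi\|_2^2\), supported in a ball of volume
\((1-c_0)\Lambda_d^{d/2}\) for some \(c_0>0\). Let \(\mathcal B\) be the set of
nodes in this ball dilated by \(R\), and put \(t=1/(R\log\rho_N)\). Then
\(\sqrt{\bb}\,t=\rho_N^{-1/d+o(1)}\), so
\begin{equation}\label{eq:band}
 (\sqrt{\bb}\,t)^{|\mathcal B|}=n^{-1+c_0+o(1)} .
\end{equation}
Let \(Q\) be a cube of side \(O(R)\) containing the doubled ball. If
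\(|e_3\cdot m_x|\le t\) on \(\mathcal B\), the tangent field
\(v_x=\phi(x/R)(e_3-(e_3\cdot m_x)m_x)\) differs from \(\phi(x/R)e_3\) by a
relative error \(t=o(1/R)\). Since \(L\) is bounded and
\(L\preceq\nabla^T\nabla+C(\nabla^T\nabla)^2\), the event \(X_Q\) then occurs
for large \(N\).

Put \(K=\sqrt{\log\rho_N}\), so that \(K\to\infty\) and \(K|Q|=o(\log n)\). By
\eqref{eq:low}, \eqref{eq:energy}, translation invariance, and Markov's
inequality, w.h.p.
\begin{equation}\label{eq:typical}
 \|\nabla m\|_Q^2+\|G^2\nabla m\|_Q^2\le K|Q|/\bb,\qquad
 \|U'(m)\|_Q^2\le K|Q| .
\end{equation}
The conditional density \(\pi\) of \(m_Q\), evaluated at the sample itself,
also satisfies w.h.p.
\begin{equation}\label{eq:density}
 \pi(m_Q\mid m_{Q^c})\ge\bb^{|Q|}e^{-K|Q|}.
\end{equation}
Indeed, \(\int e^{-a|p-q|^2}\mathrm d\sigma(p)\le1/a\) for \(q\in\Sph\).
Integrating along a spanning tree of \(Q\) with \(a=\bb/K\) shows that the
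values of \(m_Q\) allowed by \eqref{eq:typical} have measure at most
\(e^{|Q|}(K/\bb)^{|Q|-1}\). The probability that \eqref{eq:typical} holds and
\eqref{eq:density} fails is thus at most \(\bb(eK)^{|Q|}e^{-K|Q|}\). This tends
to zero because \(\bb\le R^2\le C|Q|\).

Fix \(m\) satisfying \eqref{eq:typical} and \eqref{eq:density}. Choose a cutoff
\(0\le\zeta\le1\), equal to one on \(\mathcal B\) and zero outside \(Q\), with
\(|\nabla\zeta|\le C/R\). Set \(p=(1-\zeta)m+\zeta e_1\). For \(q\in\R^3\) with
\(|q|\le1/2\), let \(m'_x\) be the point where the ray from \(q\) through
\(p_x\) meets \(\Sph\). Then \(|m'_x-m'_y|\le C|p_x-p_y|/|p_x-q|\). As in
\cite{HKL}, we average over \(q\) and use the local integrability of
\(|q|^{-2}\) in \(\R^3\). This gives a choice of \(q\) for which
\[
 \|\nabla m'\|_Q^2\le C\|\nabla p\|_Q^2\le CK|Q|/\bb,\qquad
 m'=e_1\text{ on }\mathcal B,\qquad m'=m\text{ outside }Q .
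\]
Consider all \(m''\) equal to \(m\) outside \(Q\), with
\(|m''_x-m'_x|\le\bb^{-1/2}\) on \(Q\) and \(|e_3\cdot m''_x|\le t\) on
\(\mathcal B\). They belong to \(X_Q\) and have measure at least
\((c/\bb)^{|Q|}(\sqrt{\bb}\,t)^{|\mathcal B|}\). With \(w=m''-m\),
\eqref{eq:typical} and \(h^2\le C/\bb\) give
\[
 F(m'')-F(m)=\ip{G^2\nabla m}{\nabla w}+\tfrac12\|G\nabla w\|^2
 +h^2\ip{U'(m)+\tfrac12Ww}{w}\le CK|Q|/\bb .
\]
Together with \eqref{eq:band} and \eqref{eq:density}, this yields
\(\PP(X_Q\mid m_{Q^c})\ge e^{-CK|Q|}n^{-1+c_0+o(1)}=n^{-1+c_0+o(1)}\).
Lemma~\ref{lem:rare} applies.

\emph{Case 2: \(\rho_N\to\rho<\infty\).} The sequence is cold, and we shrink
one fluctuation component according to a nearly optimal profile. Choose
\(\phi\in C_c^\infty\) with \(\|\phi\|_2=1\), and a smooth function
\(0<V\le1\) on \(\R^d\) with \(1-V\) compactly supported, such that
\[
 \int|\nabla\phi|^2+V\phi^2<(1+\eta)\chi(\rho).
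\]
We take \(V\equiv1\) if \(\rho=0\), and require \(\int J(V)<\rho\) otherwise.
To obtain such a pair from a nearly optimal one, approximate \(\phi\), replace
\(V\) by \((1-t)V+t\), set it equal to one away from the support of \(\phi\),
and mollify. Convexity of \(J\) controls the cost.

Put \(R_0=\sqrt b\). Let \(Q\) be a cube of side \(O(R_0)\) whose middle half
contains the supports of \(\phi(\cdot/R_0)\) and \(1-V(\cdot/R_0)\). Fix a node
\(z_0\notin Q\) adjacent to \(Q\). We use an oriented orthonormal frame with
\(e_3=m_{z_0}\), chosen as a measurable function of \(m_{z_0}\). In this frame
define
\[
 T_x=\diag\bigl(\sqrt{V(x/R_0)},1,1\bigr),\qquad
 m'_x=\frac{T_xm_x}{|T_xm_x|},\qquad v_x=\phi(x/R_0)\,e_2\times m'_x .
\]
The field \(v\) is tangent to \(m'\).

Both \(m'\) and \(v\) have the form \(\Phi(x/R_0,m_x)\), where \(\Phi(y,p)\)
extends smoothly to \(p\in\R^3\) with bounded derivatives. On the edges of
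\(\square_z\), Taylor's formula gives
\[
 \nabla\Phi(\cdot/R_0,m)=R_0^{-1}\partial_y\Phi(z/R_0,e_3)
 +\partial_p\Phi(z/R_0,e_3)\nabla m
 +O\bigl(\omega_z(R_0^{-1}+|\nabla m|)\bigr),
\]
with \(\omega_z=\ell/R_0+\max_{x\in\square_z}|m_x-e_3|\). By
Lemma~\ref{lem:local}, uniformly for \(z\in Q\), the bounded variable
\(\omega_z\) tends to zero in probability and \(\M_z\to\diag(1,1,0)\) in
\(L^1\). The squared norm of the remainder, multiplied by \(b\ell^{-d}\), is at
most \(C\omega_z^2(1+\tr\M_z)\). It therefore tends to zero in \(L^1\).

For \(m'\), the derivatives at \(p=e_3\) are \(\partial_y\Phi=0\) and
\(\partial_p\Phi=\diag(\sqrt V,1,0)\). For \(v\), they are
\(\partial_y\Phi=(\nabla\phi)e_1\) and
\(\partial_p\Phi=-\phi\sqrt V\,e_3e_1^T\), which have orthogonal ranges. Using
\eqref{eq:constant}, we find, in \(L^1\) and uniformly for \(z\in Q\),
\begin{align}
 b\ell^{-d}\bigl(\|\Gamma_zm'\|^2-\|\Gamma_zm\|^2\bigr)
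 &=V(z/R_0)-1+o(1),\label{eq:cell-energy}\\
 b\ell^{-d}\|\Gamma_zv\|^2
 &=(|\nabla\phi|^2+V\phi^2)(z/R_0)+o(1).\label{eq:cell-test}
\end{align}
Both left-hand sides vanish for \(z\notin Q\). Also \(R_0^{-d}\|v\|^2\to1\) in
probability. Summing \eqref{eq:cell-test} with \eqref{eq:cells} shows that
\(m'\in X_Q\) w.h.p. If \(\rho=0\), then \(m'=m\) and the proof is complete.

Let \(\rho>0\), and put \(w=m'-m\). By \eqref{eq:energy} and translation
invariance, \(\EE\|\nabla w\|^2\le C|Q|/b\) and
\(\EE\|D_\ell\nabla m\|_Q^2=o(|Q|/b)\). The correction
\(\ip{\nabla w}{D_\ell\nabla(2m+w)}\) arising from \eqref{eq:cells} is thus
\(o(|Q|/b)\) in \(L^1\). Similarly, \eqref{eq:low} and \eqref{eq:range} give
\(bh^2\EE|U(m')-U(m)|\le Cbh^2|Q|=o(|Q|)\). Summing \eqref{eq:cell-energy}, we
conclude that
\[
 R_0^{-d}\,b\bigl(F(m')-F(m)\bigr)\longrightarrow\tfrac12\int(V-1)
 \quad\text{in probability}.
\]
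For fixed \(m_{Q^c}\), the map \(m_Q\mapsto m'_Q\) is a diffeomorphism with
Jacobian
\[
 \prod_{x\in Q}\frac{\det T_x}{|T_xm_x|^3}\ge\prod_{x\in Q}\sqrt{V(x/R_0)}
 =\exp\Bigl(\tfrac12R_0^d\Bigl[\int\log V+o(1)\Bigr]\Bigr).
\]
Let \(\mathcal E\) be an event of probability \(1-o(1)\) on which \(m'\in X_Q\)
and the energy limit holds with a deterministic error \(o(1)\). A change of
variables gives
\[
 \PP(X_Q\mid m_{Q^c})\ge
 \exp\Bigl(-R_0^d\Bigl[\int J(V)+o(1)\Bigr]\Bigr)\PP(\mathcal E\mid m_{Q^c}).
\]
The last factor is at least \(1/2\) w.h.p. Since \(R_0^d=\rho_N^{-1}\log n\)
and \(\int J(V)<\rho\), Lemma~\ref{lem:rare} applies.
\end{proof}

\subsection{The spectral endpoints}

\begin{theorem}[Spectral endpoints at equilibrium]\label{thm:main}
Let \(d\in\{2,3\}\), and let \(m\) have the Gibbs law \eqref{eq:gibbs} with
\(0\le b=o(N^2)\). Then, in probability as \(N\to\infty\),
\[
 \frac{\lambda_{\min}(L_T)}{\bb^{-1}\chi(\bb^{-d/2}\log n)}\longrightarrow1,
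 \qquad \lambda_{\max}(L_T)\longrightarrow d\pi^2 .
\]
\end{theorem}

\begin{proof}
Propositions~\ref{prop:lower} and~\ref{prop:upper} give the first limit. Let
\(v\) be a unit tangent field with \(\ip{v}{Lv}=\nu\), and let \(\xi_*\) be a
grid frequency of maximal length. The complex field
\(e^{\mathrm i\xi_*\cdot x}v_x\) is also tangent. Since \(|\xi|\) is the
distance to zero on the frequency torus, the triangle inequality gives
\(|\xi_*|-\sqrt\nu\le\lambda_{\max}(L_T)^{1/2}\le|\xi_*|\). Finally,
\(\nu\to0\) in probability and \(|\xi_*|^2\to d\pi^2\).
\end{proof}

\begin{corollary}[Two explicit regimes]\label{cor:regimes}
Under the assumptions of Theorem~\ref{thm:main}, the following hold in
probability.
\begin{enumerate}
\item[(a)] If \(b\) is bounded, in particular at any fixed temperature
\(\Theta>0\), then
\[
 \lambda_{\min}(L_T)\sim\Lambda_d\Bigl(\frac{\log\log n}{d\log n}\Bigr)^{2/d}.
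\]
\item[(b)] If \(b/(\log n)^{2/d}\to\infty\), then
\(\lambda_{\min}(L_T)\sim1/b\). Equivalently,
\[
 \lambda_{\min}(H_T)=\alpha+(1+o(1))(1+\alpha^2)\,k\Theta/h^d .
\]
\end{enumerate}
\end{corollary}
Both statements follow by inserting Lemma~\ref{lem:chi} into
Theorem~\ref{thm:main}. In (b), temperature raises the lower endpoint as
additional damping would, by an amount that does not involve the exchange
coefficient.

\section{Solver comparison}\label{sec4}
We now apply Theorem~\ref{thm:main} to the solvers considered in \cite{QYG}.
The damping \(\alpha\) is fixed. Since \(R=o(N)\), the condition
\(sE_N\to\infty\) below holds under every fixed-step refinement.

\begin{corollary}[GMRES without preconditioning]\label{cor:gmres}
Under the assumptions of Theorem~\ref{thm:main}, let \(\alpha\ge0\) and
\(sE_N\to\infty\). Then \(\kappa(H_T)\sim d\pi^2/E_N\) in probability. For each
\(\eta>0\), the following holds w.h.p., simultaneously for all right-hand sides
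and all \(0<\varepsilon<1\): unrestarted GMRES for \(A_T\) reduces the residual
by the factor \(\varepsilon\) in at most
\[
 \Bigl\lceil(1+\eta)\,\frac\pi2\sqrt{\frac d{E_N}}\,
 \log\frac5\varepsilon\Bigr\rceil
\]
iterations. At fixed positive temperature, this is
\(O((\log n/\log\log n)^{1/d}\log(5/\varepsilon))\).
\end{corollary}

\begin{proof}
Let \(\mu_\pm\) be the extreme eigenvalues of \(H_T\), and put
\(w=\mu_+-\mu_-\). Theorem~\ref{thm:main} gives \(\mu_-\sim sE_N\to\infty\) and
\(\mu_+\sim w\sim d\pi^2s\). Because \(\|Z^TSZ\|=1\), the numerical range of
\(A_T\) lies in the ellipse \(|z-\mu_-|+|z-\mu_+|\le w+2\). By the theorem of
Crouzeix and Palencia \cite{CP}, \(\|p(A_T)\|\) is at most \(1+\sqrt2\) times
the maximum of \(|p|\) on the numerical range, for every polynomial \(p\). The
Chebyshev polynomial of degree \(j\) for \([\mu_-,\mu_+]\), normalized at zero,
therefore bounds the relative residual by
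\[
 5\exp\bigl(-j[\arcosh(1+2\mu_-/w)-\arcosh(1+2/w)]\bigr).
\]
The bracket is asymptotic to \(2\sqrt{\mu_-/w}\sim(2/\pi)\sqrt{E_N/d}\).
\end{proof}

A product with \(A_T\) needs one forward and one inverse FFT of a vector field,
together with nodal operations. The right-hand side may depend on \(m\), so the
corollary covers both the exchange torque and white-noise forcing.

The practical Householder preconditioner of \cite{Kraus}, in the form used in
\cite{QYG}, is \(Z^TH^{-1}Z\). The stationary FFT--HSS iteration of \cite{QYG}
has the error map
\[
 \mathcal T_\lambda=(\lambda+\mathcal S)^{-1}(\lambda-\mathcal H)
 (\lambda+\mathcal H)^{-1}(\lambda-\mathcal S),\qquad
 \mathcal H=\diag(H,0),\quad\mathcal S=\mathcal A-\mathcal H .
\]
Both invert the unconstrained exchange block, which keeps its small eigenvalues
whatever the magnetization.

\begin{proposition}[Effect of the FFT preconditioners]\label{prop:prec}
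Let \(\alpha>0\) and \(N\ge2\). For every unit magnetization:
\begin{enumerate}
\item[(a)] the ratio of the largest to the smallest eigenvalue of
\((Z^TH^{-1}Z)H_T\) is at least \(\frac23(1+s\nu/\alpha)\);
\item[(b)] \(\|\mathcal T_\lambda^{\,j}\|\ge1-2j/s\) for all \(\lambda>0\) and
\(j\ge1\).
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The matrix is a product of positive definite matrices, and it equals
\(I-Z^TH^{-1}B^TBHZ\). The second term has rank at most \(n<2n\), so one is an
eigenvalue. The normalized constant fields \(c_i=e_i/\sqrt n\) satisfy
\(\sum_i\|Z^Tc_i\|^2=2\) and \(H^{-1}\succeq\alpha^{-1}c_ic_i^T\). Hence
\(\|Z^TH^{-1}Z\|\ge2/(3\alpha)\), and the largest eigenvalue of the product is
at least \(2(\alpha+s\nu)/(3\alpha)\).

(b) Since \(\mathcal S^2=-I\) \cite{QYG}, the matrices
\((\lambda\pm\mathcal S)/\sqrt{1+\lambda^2}\) are orthogonal, and
\(\|\mathcal T_\lambda\|\le1\). The identity
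\(I-\mathcal T_\lambda=2\lambda(\lambda+\mathcal S)^{-1}
(\lambda+\mathcal H)^{-1}\mathcal A\) then gives
\(\|u-\mathcal T_\lambda^{\,j}u\|\le2j\|\mathcal Au\|\). At most \(n/4\) grid
frequencies have \(|\xi|<1\). There is thus a multiplier \(r\ne0\) such that
all three components of \(B^Tr\) vanish at these frequencies. Put
\(v=-H^{-1}B^Tr\) and \(u=(v,r)\). Then \(\mathcal Au=(Sv,-Bv)\) has norm
\(\|v\|\le\|r\|/s\le\|u\|/s\).
\end{proof}

At fixed time step and fixed positive temperature, the ratio in (a) is w.h.p.\
at least \(cN^2(\log\log n/\log n)^{2/d}\), although \(H_T\) itself has
polylogarithmic condition number. By (b), stationary FFT--HSS needs at least
\(s/4\asymp N^2\) sweeps to halve the worst-case error, for every shift.

\begin{remark}[Scope of the results]
The theorem concerns one linear system, frozen at an equilibrium sample. It
does not assert that a time integrator with \(k\gg h^2\) preserves the Gibbs
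law or resolves the stochastic dynamics. No rate is claimed for the limits, and
Corollary~\ref{cor:regimes}(a) describes the range \(\log n\gg\bb^{d/2}\),
which requires very large grids at low temperature.
Proposition~\ref{prop:prec} bounds a spectral ratio and a stationary iteration;
it is not a lower bound for preconditioned GMRES. No numerical experiments are
reported.
\end{remark}

\section{Conclusions}\label{sec5}
On two- and three-dimensional Fourier grids at inverse lattice temperature
\(b=o(N^2)\), both spectral endpoints of the tangent-reduced exchange matrix
have deterministic leading-order asymptotics. The lower endpoint follows one
variational formula, which passes from the equipartition value \(1/b\) to a
Faber--Krahn law independent of the temperature and the material. At fixed time
step and positive temperature, the tangent constraint alone reduces the
condition number from order \(N^2\) to order \((\log n/\log\log n)^{2/d}\).
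Unpreconditioned GMRES benefits from this, while the Householder preconditioner
restores nearly all of the ill-conditioning. Finite-grid corrections and
magnetizations away from equilibrium remain to be studied.

\end{document}
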